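# Generalized Cross Validation and optimal estimation of the level of self-decomposable noise with a majority of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen observed in simulations that Generalized Cross Validation (GCV) can estimate the noise variance even when most observations carry signal. This paper investigates how far such robustness can be pushed. We observe $n$ noisy means, of which at least $k\to\infty$ are zero and the others are arbitrary. The noise has an unknown scale and a known shape, which is symmetric and self-decomposable with integrable characteristic function. Normal, logistic, Student and Laplace noise are examples. For $k=o(n)$, GCV, minimized away from the origin, overestimates the squared scale in the worst case by an explicit constant times $(n/k)^2$. We then bound the factor within which any estimator can locate the noise level. For normal noise and $k=o(n)$, the best factor for the variance is $1+(2\pi+o(1))n^2/(k^2\log k)$. Uniformly consistent estimation is possible exactly when $k\gg n/\sqrt{\log n}$ for normal noise, and exactly when $k\gg n/\log n$ for logistic or Student noise. For a fixed proportion of zeros in $(0,1)$, it is possible if and only if the noise density is infinitely differentiable. For Laplace noise and $k\gg n^{2/3}$, the best factor for the variance is asymptotic to $n/k$.

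**Keywords**

Generalized Cross Validation; variance estimation; outliers; minimax lower bound; deconvolution; self-decomposability

## 1 Introduction

This paper is about estimating the noise level in a signal-plus-noise model when the signal is far from sparse. The question comes from the study of Generalized Cross Validation (GCV) by Jansen [7]. Section 5.3 of that study builds a variance estimator from the residuals of soft thresholding at the minimum GCV threshold. In simulations, the estimator stays accurate when well over half of the means are nonzero, long after the median absolute deviation has broken down. It is left open how many zeros are needed, by GCV or by any other method.

The closest minimax results concern a minority of nonzeros. For normal noise and $s$ nonzero means out of $n$, Comminges, Collier, Ndaoud and Tsybakov [4] show that the optimal relative error has order $n^{-1/2}\vee s/\{n(1+\log_+(s^2/n))\}$. Their upper bound needs $s/n$ to be small. Kotekal and Gao [9] extend it to all $s<n/2$. Results that allow a majority of nonzeros restrict their values. Cai and Jin [2] require the nonzeros to have a smooth distribution, and Carpentier, Delattre, Roquain and Verzelen [3] require them to have the same sign. Butucea and Matias [1] treat other noise shapes, under a lower bound on the characteristic function of the signal. A majority of zeros implies such a bound, but a minority does not.

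Here the nonzeros are unrestricted, and the number $k$ of zeros may grow arbitrarily slowly. A first result, Proposition 1, finds the worst overestimation by GCV when $k=o(n)$. It is governed by the constant that describes the GCV curve at the origin in [7, Proposition 2].

The other results hold for all estimators. Proposition 2 gives the best possible accuracy, as a limiting ratio, for a fixed proportion of zeros. Propositions 3 and 4 cover vanishing proportions, for noise whose characteristic function has exponential or polynomial decay. They give matching upper and lower bounds, with exact constants in the ranges stated there.

Three ingredients come from earlier work. Triangular weighting of a deconvolved empirical characteristic function was used by Jin [8] to estimate the proportion of zeros. Lower bounds that match characteristic functions on an interval, over a heavy-tailed base density, appear in [2]. The weights in the proof of Proposition 3(c) are those of the best linear estimator of the mean of an Ornstein–Uhlenbeck process [5].

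Section 2 defines the problem. Section 3 deals with GCV and Section 4 with arbitrary estimators. Examples are worked out in Section 5, and Section 6 concludes. All propositions are proved in Section 7.

## 2 Attainable ratios for the noise level

We observe
$$Y_i=\beta_i+\sigma Z_i,\qquad i=1,\dots,n,\tag{1}$$
where the $Z_i$ are i.i.d. with known density $f$ and characteristic function $\psi$, and $\sigma>0$ is unknown. The vector $\boldsymbol\beta$ belongs to the set $\mathcal B_{n,k}$ of vectors with at least $k$ zero entries. We write $p=k/n$. Throughout, $k\to\infty$ as $n\to\infty$.

Since consistent estimation may be impossible, accuracy is measured by a ratio. Define
$$\mathcal C_n(r)=\sup_{\widehat\sigma}\ \inf_{\boldsymbol\beta\in\mathcal B_{n,k},\ \sigma>0}P(\sigma\le\widehat\sigma\le r\sigma).\tag{2}$$
A sequence $r_n$ is **attainable** if $\mathcal C_n(r_n)\to1$. It is **out of reach** if $\limsup\mathcal C_n(r_n)\le1/2$. The one-sided form of (2) is no restriction, as $\widehat\sigma$ can be divided by $\sqrt r$. In particular, uniformly consistent estimation is possible if and only if some sequence $r_n\to1$ is attainable. The ratio for the variance is $r_n^2$.

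The following assumption is in force throughout.

**Assumption 1 (Self-decomposable noise)** *The density $f$ is symmetric and $\psi$ is positive and integrable. For every $r\ge1$,*
$$w_r(t)=\psi(rt)/\psi(t)$$
*is the characteristic function of a probability measure $H_r$.*

In other words, $rZ$ has the distribution of $Z+V_r$, with $V_r\sim H_r$ independent of $Z$. The normal, logistic, Laplace and symmetric stable laws qualify, and so do the Student laws [6].

Every such law has the representation [10, Corollary 15.11]
$$-\log\psi(t)=\frac{vt^2}2+2\int_0^\infty(1-\cos tx)\,\frac{\kappa(x)}x\,dx,\tag{3}$$
with $v\ge0$ and $\kappa\ge0$ nonincreasing. We define the **index** of the noise as $\alpha=2\kappa(0+)$ if $v=0$, and $\alpha=\infty$ otherwise. Section 7.1 verifies that $\alpha=\infty$ if and only if $f$ is infinitely differentiable.

The finer results use one of two conditions. In both, $\psi$ is continuously differentiable on $(0,\infty)$, and limits are for $t\to\infty$.

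- **Condition E.** For some $a,\gamma>0$, $-\psi'(t)/\psi(t)\sim a\gamma t^{\gamma-1}$, so that $-\log\psi(t)\sim at^\gamma$. Normal noise has $\gamma=2$. Logistic and Student noise have $\gamma=1$.
- **Condition P.** For some $a>0$ and $\alpha>1$, $\psi(t)\sim at^{-\alpha}$ and $\psi'(t)=O(\psi(t))$. The exponent $\alpha$ then equals the index. Laplace noise has $\alpha=2$.

## 3 The worst case of GCV as a variance estimator

For soft thresholding at $\lambda$, let $\mathrm{SS_E}(\lambda)=\sum_i\min(Y_i^2,\lambda^2)$ and $N_0(\lambda)=\#\{i:|Y_i|\le\lambda\}$. The criterion and the estimator in [7, (26) and (20)] are
$$\mathrm{GCV}(\lambda)=\frac{n\,\mathrm{SS_E}(\lambda)}{N_0(\lambda)^2},\qquad \widehat\sigma^2_{\rm GCV}=\frac{\mathrm{SS_E}(\widehat\lambda)}{N_0(\widehat\lambda)}.$$
To avoid the fluctuations near the origin reported in [7], we let $\widehat\lambda$ minimize GCV subject to $N_0(\lambda)\ge\ell$, where $\ell\to\infty$ and $\ell=o(k)$. Put $c_f=1/\{4f(0)^2\}$. Then $c_f\sigma^2$ is the limit at the origin found in [7, Proposition 2].

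**Proposition 1** *Fix $\epsilon\in(0,1)$.*

*(a) Uniformly over $\boldsymbol\beta\in\mathcal B_{n,k}$ and $\sigma>0$,*
$$P\left(\widehat\sigma^2_{\rm GCV}\le(1+\epsilon)\,c_f\sigma^2/p^2\right)\to1.$$

*(b) Suppose that $p\to0$, and that $\boldsymbol\beta$ has $k$ zeros and $n-k$ entries of absolute value $M=(1-\epsilon)\sqrt{c_f}\,\sigma/p$. Then $\widehat\sigma^2_{\rm GCV}/M^2\to1$ in probability.*

**Proof.** See Section 7.2.

**Remark 1** Part (a) confirms that the estimator stays bounded for any fixed proportion of outliers below one. Part (b) shows that the bound is sharp as $p\to0$, in the two-point configuration used for the simulations in [7]. For $\boldsymbol\beta=\mathbf 0$, part (a) applies with $p=1$. Hence, when $k=o(n)$, no deterministic multiple of $\widehat\sigma_{\rm GCV}$ attains the ratio $zn/k$ for a fixed $z<1$.

## 4 The best ratio over all estimators

For a fixed proportion of zeros, the answer depends on the noise only through its index.

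**Proposition 2** *Suppose that $p\to p_0\in(0,1)$. A constant $r>p_0^{-1/\alpha}$ is attainable, and a constant $r<p_0^{-1/\alpha}$ is out of reach, where $1/\infty=0$. In particular, uniformly consistent estimation is possible if and only if $f$ is infinitely differentiable.*

**Proof.** See Section 7.5.

For smooth noise, the proportion of zeros can therefore tend to zero. Under Condition E, define
$$I(r)=\int_{-\infty}^{\infty}\frac{\psi(rt)}{\psi(t)}\,dt\quad(r>1),\qquad T_k=\left(\frac{\log k}{2a}\right)^{1/\gamma}.$$
The function $I$ decreases continuously from $\infty$ to $0$, by Lemma 1 below. The main result states that, for $p\to0$, the critical ratio is the solution of $I(r)=pT_k$.

**Proposition 3** *Assume Condition E, and let $r_n>1$.*

*(a) If $\limsup I(r_n)/(pT_k)<1$, then $r_n$ is attainable.*

*(b) If $p\to0$ and $\liminf I(r_n)/(pT_k)>1$, then $r_n$ is out of reach.*

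*(c) Let $\gamma=1$ and $p\to p_0\in(0,1)$. Then $r_n=1+z/\log n$ is attainable for $z>4(1-p_0)/p_0$, and out of reach for $0<z<4(1-p_0)/p_0$.*

**Proof.** See Section 7.6.

**Corollary 1** *Under Condition E, uniformly consistent estimation of $\sigma$ is possible if and only if $k(\log n)^{1/\gamma}/n\to\infty$.*

**Proof.** The condition is equivalent to $pT_k\to\infty$, since either one forces $\log k\sim\log n$. If it holds, a solution of $I(r_n)=pT_k/2$ tends to one, and it is attainable by (a). Otherwise $pT_k$ is bounded along a subsequence. There $p\to0$, and (b) puts some constant $r>1$ out of reach. □

For noise of finite smoothness, the optimal ratio has two regimes.

**Proposition 4** *Assume Condition P, and put*
$$R_n=(n/k)^{1/\alpha}+n/k^{1+1/(2\alpha)}.$$

*(a) A sequence $r_n$ is attainable if $r_n/R_n\to\infty$, and out of reach if $r_n/R_n\to0$.*

*(b) Suppose that $k/n^{(2\alpha-2)/(2\alpha-1)}\to\infty$, so that the first term of $R_n$ dominates. Then $z(n/k)^{1/\alpha}$ is attainable for $z>1$ and out of reach for $z<1$.*

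**Proof.** See Section 7.7.

**Remark 2** GCV does not need the value of $k$. For any fixed margin in Proposition 3(a), the same is true of a version of our estimator, which uses only a sequence $\ell\to\infty$ with $\ell=o(k)$. This is shown at the end of Section 7.6.

## 5 Illustrations and comparison

### 5.1 Normal noise

Here $I(r)=\sqrt{2\pi/(r^2-1)}$ and $T_k=\sqrt{\log k}$. The variance ratio
$$r_n^2=1+z\,\frac{n^2}{k^2\log k}$$
is attainable for every $z>2\pi$. If $k=o(n)$, it is out of reach for every $0<z<2\pi$. By comparison, the worst overestimation by GCV is $(\pi/2)\,n^2/k^2$. The order $n^2/k^2$ can thus be improved by a factor of at most $\log k$.

### 5.2 Logistic and Student noise

For logistic noise, $\psi(t)=\pi t/\sinh(\pi t)$. This gives $I(r)=\tan\{\pi/(2r)\}$ and $T_k=(\log k)/(2\pi)$. For $k=o(n)$, the critical ratio in the sense of Proposition 3 is
$$r=\frac{\pi}{2\arctan\{k\log k/(2\pi n)\}}.$$
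For both logistic and Student noise, consistency requires only $k\gg n/\log n$, which is fewer zeros than for normal noise. With 80% outliers, the critical ratio is $1+(16+o(1))/\log n$ for all these laws.

### 5.3 Laplace noise

For $\psi(t)=1/(1+t^2)$, we find
$$w_r(t)=r^{-2}+(1-r^{-2})\,\psi(rt).$$
So $H_r$ is a zero inflated Laplace law, the signal model used in [7, Section 5.1]. Adding this signal to Laplace noise gives pure Laplace noise of a larger scale. By Proposition 4, this confusion determines the answer when $k\gg n^{2/3}$, and the best variance ratio is then asymptotic to $n/k$. For smaller $k$, its order is $n^2/k^{5/2}$.

More generally, $\psi(t)=(1+t^2)^{-\alpha/2}$ satisfies Condition P for every $\alpha>1$. As $\alpha\downarrow1$, the critical ratio in Proposition 2 approaches $1/p_0$. The exponent in the bound for GCV therefore cannot be improved over the whole class of noise laws.

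## 6 Summary and concluding remarks

For the noise laws considered here, 50% outliers is no barrier to estimating the noise level. The limits are set by the smoothness of the noise density. Logistic and Laplace noise both have exponential tails, as assumed in [7]. Yet the former allows consistent estimation with a vanishing proportion of zeros, and the latter does not allow it with any fixed positive proportion of outliers.

Two constants are not determined in this paper. One belongs to a fixed proportion of zeros under Condition E with $\gamma\ne1$, where Proposition 3(a) gives only an upper bound. The other belongs to Condition P outside the range of Proposition 4(b).

## 7 Proofs of Propositions 1 to 4

Constants $c,C>0$ may change from line to line. They may depend on $f$ and on parameters declared fixed, but not on $n$, $k$, $\boldsymbol\beta$ or $\sigma$. For a finite measure, $\widehat\mu(t)=\int e^{itx}\mu(dx)$.

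### 7.1 Consequences of the assumptions

As $w_r\le1$, the function $\psi$ is nonincreasing on $[0,\infty)$, and $w_r(t)$ is nonincreasing in $r$. The density $f$ is continuous and bounded by $f(0)$. Self-decomposable laws are unimodal [10, Theorem 53.1]. Hence $f$ is nonincreasing on $[0,\infty)$, and $xf(x)\to0$ as $x\to\infty$.

Let $r>1$. By (3), $H_r$ is infinitely divisible, with Gaussian variance $v(r^2-1)$ and Lévy density $\{\kappa(|x|/r)-\kappa(|x|)\}/|x|$. By Frullani's formula, this density has total mass $2\kappa(0+)\log r$. If $\alpha<\infty$, then $H_r$ is compound Poisson with continuous jumps. If $\alpha=\infty$, it has a Gaussian part or an infinite Lévy measure, and therefore no atoms [10, Theorem 27.4]. In both cases,
$$H_r(\{0\})=r^{-\alpha}.\tag{4}$$
This atom is the Cesàro limit of $w_r$ at infinity, which identifies the exponent in Condition P with the index.

If $\alpha=\infty$, then (3) gives $-\log\psi(t)/\log t\to\infty$, so $f$ is infinitely differentiable. If $\alpha<\infty$, then $w_r\ge2r^{-\alpha}-1>0$ for $r$ near one, so $\psi$ decays at most polynomially. Some even moment of the positive function $\psi$ is then infinite, and its Fourier transform is not infinitely differentiable at zero.

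**Lemma 1** *Assume Condition E.*

*(a) Suppose that $T\to\infty$, $r>1$ and $a(r^\gamma-1)T^\gamma\to D\in[0,\infty)$. Then $w_r(Tt)\to e^{-D|t|^\gamma}$ pointwise. If $D>0$, the convergence also holds in $L^1((1+|t|)dt)$.*

*(b) The function $I$ is finite, continuous and nonincreasing, with $I(1+)=\infty$ and $I(\infty)=0$. Moreover, $J(r):=\int|t|w_r(t)\,dt\le CI(r)^2$ for all $r>1$.*

**Proof.** Integrating $-\psi'/\psi$ from $u$ to $ru$ gives
$$-\log w_r(u)=(1+o(1))\,a(r^\gamma-1)u^\gamma\qquad(u\to\infty),$$
uniformly in $r>1$. This proves (a), with dominating function $\mathbf 1_{|t|\le1}+e^{-D|t|^\gamma/2}$. It also shows that $I$ and $J$ are finite. They are continuous by dominated convergence.

As $r\downarrow1$, apply (a) with $T=\{a(r^\gamma-1)\}^{-1/\gamma}$ to get $I\asymp T$ and $J\asymp T^2$. As $r\to\infty$, $w_r(t/r)\to\psi(t)$, dominated by $w_2(t/2)$. So $I\asymp r^{-1}$ and $J\asymp r^{-2}$. This proves (b). □

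### 7.2 Proof of Proposition 1

By scale equivariance, take $\sigma=1$. We use the inequalities
$$\mathrm{SS_E}(\widehat\lambda)/n\le\widehat\sigma^2_{\rm GCV}\le\mathrm{GCV}(\widehat\lambda),\qquad \mathrm{GCV}(\lambda)\le\{n\lambda/N_0(\lambda)\}^2.\tag{5}$$

(a) For fixed $\lambda>0$, the zero means alone give $N_0(\lambda)\ge k\{P(|Z|\le\lambda)-o_P(1)\}$. In particular, $\lambda$ is admissible with probability tending to one. Since $\lambda/P(|Z|\le\lambda)\to\sqrt{c_f}$ as $\lambda\downarrow0$, the claim follows from (5).

(b) Fix $\xi\in(0,1)$ with $(1+\xi)^8(1-\epsilon)^2<1$. As $M\to\infty$ and $p\to0$,
$$N_0((1-\xi)M)/n\to0,\qquad N_0((1+\xi)M)/n\to1$$
in probability. The second limit and (5) give
$$\mathrm{GCV}(\widehat\lambda)\le(1+o_P(1))(1+\xi)^2M^2.\tag{6}$$
The first gives $\mathrm{SS_E}(\lambda)\ge(1-o_P(1))n\lambda^2$, uniformly in $\lambda\le(1-\xi)M$. In that range, for large $n$,
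$$EN_0(\lambda)\le2\lambda\{kf(0)+nf(\xi M)\}\le(1+\xi)k\lambda/\sqrt{c_f},$$
because $f(\xi M)=o(1/M)=o(p)$.

Put $\lambda_j=(1-\xi)M(1+\xi)^{-j}$ and $b_j=(1+\xi)^2k\lambda_j/\sqrt{c_f}$ for $j\ge0$. Let $j_*$ be the first index with $b_j<\ell$. Since $\operatorname{var}N_0\le EN_0$, Chebyshev's inequality gives
$$\sum_{j\le j_*}P(N_0(\lambda_j)>b_j)\le C\sum_{j\le j_*}b_j^{-1}=O(1/\ell).$$
Outside these events, every admissible $\lambda\le(1-\xi)M$ exceeds $\lambda_{j_*}$ and satisfies $N_0(\lambda)\le(1+\xi)^3k\lambda/\sqrt{c_f}$. For all such $\lambda$,
$$\mathrm{GCV}(\lambda)\ge(1-o_P(1))(1+\xi)^{-6}c_f/p^2,$$
which exceeds the bound (6). Hence $\widehat\lambda>(1-\xi)M$ with probability tending to one. By (5) and (6), $\widehat\sigma^2_{\rm GCV}/M^2$ then lies between $(1-\xi)^2-o_P(1)$ and $(1+\xi)^2+o_P(1)$. As $\xi$ can be arbitrarily small, (b) follows. □

### 7.3 An estimator for the upper bounds

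Let $U,U'$ be i.i.d. with a bounded density on $[0,1]$, and let $m$ be the density of $U-U'$. Then $m$ is continuous, $m(0)>0$, and $F(x)=\int\cos(tx)m(t)\,dt$ is nonnegative. Unless stated otherwise, $U$ is uniform, so that $m(t)=(1-|t|)_+$. Define
$$A(r,T)=\int w_r(Tt)m(t)\,dt=EF(TV_r).$$

**Lemma 2** *Fix $m$ and $\eta\in(0,1/4)$. Suppose that $T\ge1$, $r>1$ and $\zeta\in(0,1]$ satisfy*
$$A(r,T)\le(1-4\eta)p,\qquad A(1+\zeta,T)\ge1-\eta.\tag{7}$$
*Then $1-\mathcal C_n(r)\le C/\{\zeta k\psi(T)^2\}$.*

**Proof.** Define the kernel
$$L(y)=\int\frac{\cos(Tty)}{\psi(Tt)}\,m(t)\,dt.$$
It satisfies $|L|\le1/\psi(T)$. By Plancherel's theorem, $\int L^2\le C/\{T\psi(T)^2\}$.

For a trial scale $s>0$, write $L_i=L(Y_i/s)$ and $\rho=\sigma/s$. If $\rho\ge1$, then
$$EL_i=\int\cos(Tt\beta_i/s)\,w_\rho(Tt)\,m(t)\,dt=EF\big(T(\beta_i/s+V_\rho)\big).$$
Thus $0\le EL_i\le A(\rho,T)$, with equality on the right when $\beta_i=0$.

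Since $w_r(u)\ge\psi(ru)$, we have $A(r,T)\ge c/(rT)$. So (7) implies $n/(rT)\le Ck$. The density of $Y_i/s$ is bounded by $f(0)/\rho$. Therefore, for a constant $C_1\ge1$,
$$\sum_iEL_i^2\le\frac{C_1k}{\psi(T)^2}\,\frac r\rho.\tag{8}$$
Set $\theta=\eta\psi(T)^2/C_1$ and
$$S(s)=\sum_i(L_i+\theta L_i^2).$$
The quadratic term makes any outlier that adds variance add to the mean as well. Indeed, $\theta|L|\le1$ and $EL_i\ge0$ give, for $\rho\ge1$,
$$\operatorname{var}S(s)\le4\sum_iEL_i^2\le4ES(s)/\theta.\tag{9}$$
With $\inf\emptyset=\infty$, the estimator is
$$\widehat\sigma=r\cdot\inf\left\{s\in(1+\zeta)^{\mathbb Z}:\ S(s)\ge(1-2\eta)k\right\}.\tag{10}$$

At the largest grid point $s\le\sigma$ we have $1\le\rho<1+\zeta$, so $ES(s)\ge(1-\eta)k$. By (9),
$$P(\widehat\sigma>r\sigma)\le P\big(S(s)<(1-\eta)ES(s)\big)\le\frac{4}{\eta^2\theta\,ES(s)}\le\frac C{k\psi(T)^2}.$$
At a grid point with $\rho\ge r$, (7) and (8) give $ES(s)\le(1-3\eta)k$. By (8) and (9),
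$$P\big(S(s)\ge(1-2\eta)k\big)\le\frac{C}{k\psi(T)^2}\,\frac r\rho.$$
The sum of $r/\rho$ over these grid points is at most $2/\zeta$. Hence
$$P(\widehat\sigma<\sigma)\le C/\{\zeta k\psi(T)^2\}.\tag{11}$$
This completes the proof. Note that (11) holds for every $\boldsymbol\beta\in\mathbb R^n$. □

### 7.4 A construction for the lower bounds

**Lemma 3** *Fix $\eta>0$. Let $r'>1$ and probability measures $G_0,G_1$ depend on $n$, with $G_j(\{0\})\ge(1+\eta)p$. Let $f_0=G_0*H_{r'}*f$ and $f_1=G_1*f$. If $n\int(f_1-f_0)^2/f_0\to0$, then every sequence $r_n<r'$ is out of reach.*

**Proof.** Under $P_0$, draw the $\beta_i$ independently from $G_0$ and take $\sigma=r'$. Under $P_1$, draw them from $G_1$ and take $\sigma=1$. Under $P_j$, the observations are i.i.d. with density $f_j$. The total variation distance between their two joint laws therefore tends to zero. By Chebyshev's inequality, $\boldsymbol\beta\in\mathcal B_{n,k}$ with probability tending to one in both cases.

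An estimator with worst-case coverage $q$ in (2) has $P_1(\widehat\sigma\le r_n)\ge q-o(1)$ and $P_0(\widehat\sigma\ge r')\ge q-o(1)$. These events are disjoint, so $2q\le1+o(1)$. □

Taking $G_0=\delta_0$ and $G_1=H_{r'}$ gives $f_0=f_1$. Choose $r'=(1+\epsilon)r_n$ with $\epsilon$ small, and note that $\mathcal C_n(r)=0$ for $r<1$. By (4),
$$\alpha<\infty\ \text{ and }\ \limsup p\,r_n^\alpha<1\quad\Longrightarrow\quad r_n\text{ is out of reach.}\tag{12}$$

The other lower bounds need a larger atom than $H_{r'}$ provides. We create one by moving continuous mass onto a discrete set, without changing the low frequencies. Fix $\eta\in(0,1/4)$ and $D\in(0,\infty]$, and define
$$W(x)=\left(\frac{\sin(\eta x/4)}{\eta x/4}\right)^4,\qquad g_D(x)=\frac1{1+x^2/D^2},\qquad\vartheta(x)=x+2\arctan(x/D).$$
For $D=\infty$, this means $g_D=1$ and $\vartheta(x)=x$. Let $x_l$ solve $\vartheta(x_l)=2\pi l$, and consider the signed measure
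$$\mu=\sum_{l\in\mathbb Z}\frac{2\pi\,W(x_l)g_D(x_l)}{\vartheta'(x_l)}\,\delta_{x_l}-W(x)g_D(x)\,dx.$$

**Lemma 4** *We have $\int(1+|x|)\,d|\mu|<\infty$ and $\mu(\{0\})=2\pi/(1+2/D)$. Moreover, $\widehat\mu(t)=0$ for $|t|\le1-\eta$.*

**Proof.** The first two claims follow from $W(x)=O(x^{-4})$, $\vartheta'\ge1$, $|x_l-2\pi l|\le\pi$ and $\vartheta'(0)=1+2/D$.

Let $|t|\le1-\eta$ and $j\ge1$. For $D<\infty$,
$$g_D(x)e^{ij\vartheta(x)}=e^{ijx}\,\frac{D^2(D+ix)^{j-1}}{(D-ix)^{j+1}}.$$
The fraction is analytic and bounded in the upper half-plane. For $D=\infty$ it is replaced by one. As $t+j\ge\eta$, the entire function $e^{i(t+j)x}W(x)$ is $O(|x|^{-4})$ in that half-plane. Closing the contour gives
$$\int e^{itx}W(x)g_D(x)e^{ij\vartheta(x)}\,dx=0.\tag{13}$$
By conjugation, (13) also holds for $j\le-1$.

Define $Q$ by $Q(\vartheta(x))=e^{itx}W(x)g_D(x)/\vartheta'(x)$. Its periodization $\sum_lQ(u+2\pi l)$ is continuous. By (13), all its Fourier coefficients of nonzero order vanish, so it is constant. Hence $2\pi\sum_lQ(2\pi l)=\int Q$, which says that $\widehat\mu(t)=0$. □

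**Lemma 5** *Assume Condition E or P, and fix $\eta$, $D$ and $c>0$. Let $T\ge1$, $r'>1$ and a probability measure $G_0$ depend on $n$, with $G_0(\{0\})\ge(1+\eta)p$. Put*
$$\tau=(1+\eta)(1+2/D)\,pT/(2\pi).\tag{14}$$
*Suppose that, as measures,*
$$G_0*H_{r'}\ \ge\ \tau\max\left\{W(Tx)g_D(Tx),\ \frac c{1+\tau^2x^2}\right\}dx,\tag{15}$$
*and that*
$$\frac{k(1+\tau^2)}T\int_{(1-\eta)T}^\infty(\psi^2+\psi'^2)\to0.\tag{16}$$
*Then every sequence $r_n<r'$ is out of reach.*

**Proof.** Let $\mu_T$ be the image of $\mu$ under $x\mapsto x/T$, and set
$$G_1=G_0*H_{r'}+(\tau/T)\mu_T.$$
The added measure has total mass zero, and its negative part has density $\tau W(Tx)g_D(Tx)$. By (15), $G_1$ is a probability measure. By (14) and Lemma 4, $G_1(\{0\})\ge(1+\eta)p$.

We have $f_1-f_0=(\tau/T)u$, where $\widehat u(t)=\widehat\mu(t/T)\psi(t)$. Both $\widehat\mu$ and its derivative are bounded, and both vanish on $[-1+\eta,1-\eta]$. Plancherel's theorem gives
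$$\int(1+x^2)u(x)^2\,dx\le C\int_{(1-\eta)T}^\infty(\psi^2+\psi'^2).$$
Convolve the second bound in (15) with $f$, keeping only noise values in $[-1,1]$. This gives $f_0(x)\ge c'\tau/\{(1+\tau^2)(1+x^2)\}$ for a constant $c'>0$. Therefore
$$n\int\frac{(f_1-f_0)^2}{f_0}\le C\,\frac{n\tau(1+\tau^2)}{T^2}\int_{(1-\eta)T}^\infty(\psi^2+\psi'^2).$$
Since $n\tau/T\le Ck$, this tends to zero by (16), and Lemma 3 applies. □

To verify (15), we use the Cauchy law $\Gamma_b$ with density $b/\{\pi(1+b^2x^2)\}$. If $H([-B/b,B/b])\ge c_0>0$, then
$$\Gamma_b*H\ \ge\ \frac{c_0}{2\pi(1+B^2)}\,\frac{b}{1+b^2x^2}\,dx.\tag{17}$$
This holds because $1+b^2(x-y)^2\le2(1+B^2)(1+b^2x^2)$ for $|y|\le B/b$.

### 7.5 Proof of Proposition 2

Let $r>p_0^{-1/\alpha}$. By bounded convergence and (4), $A(r,T)=EF(TV_r)\to r^{-\alpha}<p_0$ as $T\to\infty$. We can thus fix $\eta$ and $T$, and then $\zeta$, so that (7) holds for large $n$. Lemma 2 shows that $r$ is attainable. The lower bound is (12) when $\alpha<\infty$, and it is trivial otherwise.

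If $\alpha=\infty$, every constant $r>1$ is attainable, and so is a sequence that tends to one slowly enough. If $\alpha<\infty$, some constant $r>1$ is out of reach. □

### 7.6 Proof of Proposition 3

**Upper bounds.** Take $T=(1-\eta)T_k$ and $\zeta=1/\log^2k$. Lemma 1(a), with $D=0$, gives $A(1+\zeta,T)\to1$. Also,
$$\zeta k\psi(T)^2=k^{1-(1-\eta)^\gamma+o(1)}\to\infty.\tag{18}$$
It remains to check the first inequality in (7).

For (a), the triangular weight satisfies $m\le1$. Hence $A(r_n,T)\le I(r_n)/T$, and a small $\eta$ suffices.

For (c), let $z>4(1-p_0)/p_0$ and $D=z/2$. By Lemma 1(a),
$$A(r_n,T)\to Ee^{-(1-\eta)D|U-U'|}.$$
Consider the law on $[0,1]$ with mass $1/(2+D)$ at each endpoint and density $D/(2+D)$ in between. If $U$ has this law, then for every $u\in[0,1]$,
$$Ee^{-D|u-U|}=\frac{e^{-Du}+e^{-D(1-u)}+(1-e^{-Du})+(1-e^{-D(1-u)})}{2+D}=\frac2{2+D}<p_0.$$
Spread the two atoms over short intervals inside $[0,1]$. This gives a bounded density for which $Ee^{-D|U-U'|}<p_0$ still holds. With the corresponding $m$ and a small $\eta$, (7) holds for large $n$.

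**Lower bounds.** In both cases we apply Lemma 5 with
$$T=T_k/(1-2\eta),\qquad G_0=(1-\eta)\delta_0+\eta\Gamma_\tau.$$
As $(1-\eta)T\ge(1+\eta)T_k$, the integral in (16) is at most $k^{-(1+\eta)^\gamma+o(1)}$. Since $\tau\le CT$, condition (16) holds. It remains to choose $r'$ and $D$, and to check (15) and the atom of $G_0$. Write
$$h(x)=\frac1{2\pi}\int\cos(tx)\,w_{r'}(t)\,dt$$
for the density of $H_{r'}$.

*Part (b).* Take $D=\infty$, and choose $r'$ with $I(r')=(1+5\eta)pT$. For small $\eta$ and large $n$, $I(r_n)>I(r')$, so that $r_n<r'$. The atom of $G_0$ is large enough because $p\to0$. By (14) and Lemma 1(b),
$$\frac{(1-\eta)h(0)}\tau=\frac{(1-\eta)(1+5\eta)}{1+\eta}>1,\qquad h(0)-h(x)\le\frac{|x|J(r')}{2\pi}\le C\tau^2|x|.$$
So there is a constant $c_1>0$ such that $(1-\eta)h(x)\ge\tau\ge\tau W(Tx)$ for $|x|\le c_1/\tau$.

This interval has $H_{r'}$-mass at least $2c_1$. By (17), the density of $\eta\Gamma_\tau*H_{r'}$ is at least $c\tau/(1+\tau^2x^2)$ everywhere. For $|x|>c_1/\tau$ and large $n$,
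$$W(Tx)\le\frac{16}{\eta^2}\,\frac{(\tau/T)^2}{\tau^2x^2}\le\frac c{1+\tau^2x^2},$$
because $\tau/T=O(p)\to0$. This proves (15), and hence (b).

*Part (c).* Choose $z<z'<4(1-p_0)/p_0$, and put $r'=1+z'/\log n$ and $D=z'/\{2(1-2\eta)\}$. Since $(1+z'/4)p_0<1$, we can take $\eta$ so small that
$$(1+\eta)(1+D/2)\,p_0<1-\eta.\tag{19}$$
In particular, the atom of $G_0$ is large enough. By Lemma 1(a), $w_{r'}(Tt)\to e^{-D|t|}$ in $L^1$. Fourier inversion and (14) give, uniformly in $y$,
$$\frac{h(y/T)}T\to\frac{g_D(y)}{\pi D},\qquad\frac\tau T\to\frac{(1+\eta)(1+D/2)\,p_0}{\pi D}.$$
By (19), for every fixed $B$ and large $n$, we have $(1-\eta)h(x)\ge\tau g_D(Tx)$ on $|Tx|\le B$.

Use this first with $B=1$. As $\tau\asymp T$, (17) shows that $\eta\Gamma_\tau*H_{r'}$ has density at least $c\tau/(1+\tau^2x^2)$. Since $W(y)=O(y^{-4})$, this exceeds $\tau W(Tx)$ on $|Tx|>B$, for a sufficiently large fixed $B$. The two ranges together prove (15), and hence (c). □

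**Proof of Remark 2.** Fix a small $\eta$. Let $j$ run through the distinct integers $\lceil(1+\eta)^i\rceil$ in $[\ell,n]$. Let $\widehat\sigma_j$ be the estimator (10), tuned as above with $j$ in place of $k$, and with ratio $r(j)$ given by
$$I(r(j))=(1-4\eta)(1-\eta)\,jT_j/n.$$
By (11) and (18), $P(\widehat\sigma_j<\sigma)\le Cj^{-c}$ for every $\boldsymbol\beta$. The sum over $j$ is $O(\ell^{-c})$, so $\min_j\widehat\sigma_j\ge\sigma$ with probability tending to one.

For large $n$, the largest grid value $j\le k$ is at least $k/(1+2\eta)$, and Lemma 2 applies to it. Hence $\min_j\widehat\sigma_j$ attains every $r_n$ with $I(r_n)\le(1-8\eta)pT_k$. □

### 7.7 Proof of Proposition 4

**Upper bounds.** Given $\epsilon>0$, there is a $u_0$ such that $w_r(u)\le(1+\epsilon)r^{-\alpha}$ for all $|u|\ge u_0$ and $r\ge1$. For $|u|\le u_0$, we have $w_r(u)\le\psi(ru)/\psi(u_0)$. Therefore
$$A(r,T)\le(1+\epsilon)r^{-\alpha}+\frac{C_\epsilon}{rT}.$$
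The sequences claimed to be attainable in (a) and (b) all satisfy
$$\limsup r_n^{-\alpha}/p<1,\qquad r_n\,p\,k^{1/(2\alpha)}\to\infty.$$
We can thus choose $T\to\infty$ with $T=o(k^{1/(2\alpha)})$ and $r_npT\to\infty$. For small $\epsilon$ and $\eta$, the first inequality in (7) then holds for large $n$. The second holds with a small fixed $\zeta$, because $A(1+\zeta,T)\ge(1+\zeta)^{-\alpha}$ by (4). Finally, $k\psi(T)^2\to\infty$, and Lemma 2 applies.

**Lower bounds.** The lower bound in (b) follows from (12). For (a), we pass to subsequences along which one of the two terms of $R_n$ is the larger. If it is the first, (12) applies again. In the other case we may assume that $r_n\ge1$ and $r_n\,p\,k^{1/(2\alpha)}\to0$. In particular, $p\to0$.

Take $r'=2r_n$, $D=\infty$, $\eta=1/5$ and $G_0=(\delta_0+\Gamma_{1/r'})/2$. Since $Z+V_{r'}$ has the distribution of $r'Z$,
$$P(|V_{r'}|>2Br')\le2P(|Z|>B)\le1/2$$
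for a large fixed $B$. By (17), there is a constant $c_2>0$ with
$$G_0*H_{r'}\ \ge\ \frac{c_2}{r'(1+x^2/r'^2)}\,dx.$$
Put $\tau=c_2/(2r')$ and define $T$ by (14). Then $T\asymp1/(pr_n)$, so $T/k^{1/(2\alpha)}\to\infty$.

The density in the last display is at least $\tau\min(1,r'^2/x^2)$. This dominates $c\tau/(1+\tau^2x^2)$ for a small constant $c$. It also dominates $\tau W(Tx)$ once $Tr'\ge4/\eta$. So (15) holds. As $\tau$ is bounded, the expression in (16) is $O(kT^{-2\alpha})$, which tends to zero. Lemma 5 completes the proof. □
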